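# When is logistic regression less efficient than normal discriminant analysis under class-conditional classification noise?

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62H30, 62F12, 62E20

**Keywords:** Class noise; Misclassification rate; Relative efficiency; High dimension; Log-concavity

## Abstract

We compare logistic regression (LR) with normal discriminant analysis (NDA) for two normal populations with a common covariance matrix, when the training labels are flipped at class-dependent rates. The dimension may be fixed or may grow up to a positive fraction of the sample size. We prove that NDA estimates the discriminant direction more efficiently than LR for all priors, separations and dimension ratios if and only if the two flipping rates are equal. With unequal rates, LR can be more efficient by an arbitrarily large factor. When the dimension is of smaller order than the sample size, we find the exact worst-case efficiency of LR for every pair of positive rates. For a common rate $\varepsilon$ it is $(L/\sinh L)^2$, where $L=\log\{(1-\varepsilon)/\varepsilon\}$. For equal priors and unequal positive rates, we also show that the ordering of the two limiting error rates reverses as the populations move apart.

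## 1. Introduction

Training labels produced by a fallible diagnostic test or annotator are often wrong with a probability that depends on the true class. This is called class-conditional classification noise (CCC-Noise). The noise is *homogeneous* if the two classes are mislabeled at the same rate.

The effect of such noise on NDA was studied by Lachenbruch [1] and McLachlan [2]. Michalek and Tripathi [3] considered the bias and efficiency of both NDA and LR, and found that errors improve the relative standing of LR. Cannings, Fan and Samworth [4] described the limiting NDA rule under homogeneous noise. Song et al. [5] compared noise-corrected versions of LR.

With correct labels, the comparison between the generative method NDA and the discriminative method LR is well understood. Efron [6] showed that in fixed dimension LR is less efficient, and that its efficiency tends to zero as the populations separate. Lee and Wang [7] extended his calculation to other classifiers and examined mislabeling numerically. Mai and Liao [8] and Taheri, Pedarsani and Thrampoulidis [9] treated dimension proportional to sample size. They proved that the square loss, which gives the NDA direction, is optimal among convex losses. This optimality can fail for non-normal classes [10], and we shall see that it fails under label noise. Least squares classifiers with noisy labels in high dimension are analyzed in [11,12].

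The closest work to ours is that of Bi and Jeske [13]. For fixed dimension they obtained $\sqrt n$-normal limits for the error rates of NDA and LR under CCC-Noise, and compared the procedures numerically for equal priors. Their limits reflect only the fitted cut-off, because the error in the fitted direction is of lower order. Both limits are degenerate when the priors are equal and the noise is homogeneous.

We obtain limit laws that capture the direction, in fixed and in growing dimension, and use them to prove three comparison theorems.

1. The ordering of [6,8,9] between NDA and LR survives CCC-Noise, for all priors, separations and dimension ratios, exactly when the noise is homogeneous (Theorem 3).
2. When $p/n\to0$, positive noise rates bound the efficiency of LR away from zero. We find the best possible bound (Theorem 4).
3. The ordering of the limiting error rates seen in the plots of [13] holds for well separated populations, but is reversed for close ones (Theorem 5).

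The equations describing LR in proportional dimension are of a known type [14,15]. We derive them for our model by the Hilbert space method of [16,17]. The main new ingredient is an inequality for log-concave densities (Lemma 4), which orders the two procedures without solving those equations.

Section 2 describes the model and the classifiers. Section 3 gives the limit laws, Section 4 contains the comparison, and Section 5 is a summary.

## 2. NDA and LR classifiers under CCC-Noise

Let $P(Y=i)=\pi_i\in(0,1)$ for $i=0,1$. Given $Y=i$, let $\mathbf x\sim \mathrm{MVN}_p(\boldsymbol\mu_i,\boldsymbol\Sigma)$, with $p\ge2$. The observed label $\tilde Y$ is independent of $\mathbf x$ given $Y$, and

$$P(\tilde Y=i\mid Y=i)=\theta_i=1-\varepsilon_i\in(1/2,1].$$

The training set consists of $n$ independent copies of $(\mathbf x,\tilde Y)$. A linear rule assigns $\mathbf x$ to population 1 when $\alpha+\boldsymbol\beta'\mathbf x>0$.

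Let $\bar y$ be the mean of the observed labels. Let $\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\mu}_1,\hat{\boldsymbol\Sigma}$ be the group means and the pooled covariance matrix (divisor $n$) computed from these labels. NDA uses

$$\hat{\boldsymbol\beta}=\hat{\boldsymbol\Sigma}^{-1}(\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_0),\qquad \hat\alpha=\operatorname{logit}\bar y-\hat{\boldsymbol\beta}'(\hat{\boldsymbol\mu}_0+\hat{\boldsymbol\mu}_1)/2 .$$

Put $S=2\tilde Y-1$, $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$. LR minimizes

$$\mathcal L_n(\alpha,\boldsymbol\beta)=n^{-1}\sum_{i=1}^n\ell\{S_i(\alpha+\boldsymbol\beta'\mathbf x_i)\}.$$

Both procedures are affine equivariant. As in [6,13], we may therefore work in the standard situation

$$\mathbf x=(X,\mathbf Z')',\qquad X=\Delta(Y-1/2)+N,$$

where $\Delta>0$ and $\Delta^2=(\boldsymbol\mu_1-\boldsymbol\mu_0)'\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_0)$. The vector $(N,\mathbf Z')'$ is standard normal and independent of $(Y,\tilde Y)$. We use the notation

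$$\lambda=\log(\pi_1/\pi_0),\quad \nu=\pi_0\pi_1,\quad \delta=\theta_0+\theta_1-1,\quad q=P(\tilde Y=1),\quad k=q(1-q),$$

$$w=\pi_0\theta_0\varepsilon_0+\pi_1\theta_1\varepsilon_1,\qquad v=\operatorname{Var}X=1+\nu\Delta^2 .$$

The linear regression of $\tilde Y$ on $X$ has slope and residual variance

$$b=\delta\nu\Delta/v,\qquad R_N=w+\delta^2\nu/v=w+\delta b/\Delta. \tag{1}$$

We call the problem *balanced* if $\pi_0=\pi_1$ and $\theta_0=\theta_1$.

## 3. Asymptotic distribution of error rate

Write $\boldsymbol\beta=(\beta_1,\boldsymbol\beta_Z')'$. For $\beta_1>0$ put $\rho=\|\boldsymbol\beta_Z\|/\beta_1$ and $\tau=\alpha/\beta_1$. The error rate with respect to the true label is

$$\mathrm{ER}(\alpha,\boldsymbol\beta)=\pi_0\Phi\Big(\frac{-\Delta/2+\tau}{\sqrt{1+\rho^2}}\Big)+\pi_1\Phi\Big(\frac{-\Delta/2-\tau}{\sqrt{1+\rho^2}}\Big). \tag{2}$$

Let $\mathcal E(d)=\pi_0\Phi(-d/2+\lambda/d)+\pi_1\Phi(-d/2-\lambda/d)$ be the Bayes error at separation $d$. We measure the quality of a direction by its *tuned error rate*

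$$\mathrm{ER}^\circ(\boldsymbol\beta)=\min_\alpha \mathrm{ER}(\alpha,\boldsymbol\beta)=\mathcal E\big(\Delta/\sqrt{1+\rho^2}\big).$$

The ROC curve of the score $\boldsymbol\beta'\mathbf x$ is $x\mapsto\Phi\{\Phi^{-1}(x)+\Delta/\sqrt{1+\rho^2}\}$, so it too depends on $\boldsymbol\beta$ only through $\rho$.

Throughout, $n\to\infty$, the dimension $p$ is either fixed or tends to infinity, and $p/n\to\gamma$. For $j\in\{p-1,p\}$, the notation $T_n\simeq c\chi^2_j$ means that $T_n$ converges in law to $c\chi^2_j$ if $p$ is fixed, and that $T_n/j\to c$ in probability if $p\to\infty$. Let $C=\frac12\pi_1\Delta\,\phi(\Delta/2+\lambda/\Delta)$.

**Lemma 1.** *Suppose that $P(\hat\beta_1>0)\to1$ and $n\hat\rho^2\simeq V\chi^2_{p-1}$. Then*

$$\begin{aligned} n\{\mathrm{ER}^\circ(\hat{\boldsymbol\beta})-\mathcal E(\Delta)\}&\simeq CV\chi^2_{p-1} &&\text{if }\gamma=0,\\ \mathrm{ER}^\circ(\hat{\boldsymbol\beta})&\xrightarrow{P}\mathcal E\big(\Delta/\sqrt{1+\gamma V}\big)&&\text{if }\gamma>0. \end{aligned}\tag{3}$$

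*If also $\pi_0=\pi_1$ and $n(\hat\rho^2+\hat\tau^2)\simeq V\chi^2_p$, then (3) holds for $\mathrm{ER}(\hat\alpha,\hat{\boldsymbol\beta})$, with $\chi^2_p$ in place of $\chi^2_{p-1}$.*

**Proof.** Since $\mathcal E'(d)=-\pi_1\phi(d/2+\lambda/d)$, we have $\mathrm{ER}^\circ-\mathcal E(\Delta)\sim C\rho^2$ as $\rho\to0$. For equal priors, (2) gives $\mathrm{ER}-\mathcal E(\Delta)\sim C(\rho^2+\tau^2)$ as $(\rho,\tau)\to0$. This settles the case $\gamma=0$. If $\gamma>0$, then $\hat\rho^2\to\gamma V$, and the additional hypothesis gives $\hat\tau\to0$. □

For LR we shall need the following result of Thrampoulidis, Oymak and Hassibi [18], which builds on Gordon's comparison inequality.

**Convex Gaussian min-max theorem.** *Let $\mathbf A\in\mathbb R^{n\times m}$, $\mathbf G\in\mathbb R^n$ and $\mathbf H\in\mathbb R^m$ have independent standard normal entries. Let $K_1\subset\mathbb R^m$ and $K_2\subset\mathbb R^n$ be compact, and let $F$ be continuous on $K_1\times K_2$. Put*

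$$P_1=\min_{\mathbf y\in K_1}\max_{\mathbf a\in K_2}\{\mathbf a'\mathbf A\mathbf y+F(\mathbf y,\mathbf a)\},\qquad P_2=\min_{\mathbf y\in K_1}\max_{\mathbf a\in K_2}\{\|\mathbf y\|\mathbf G'\mathbf a+\|\mathbf a\|\mathbf H'\mathbf y+F(\mathbf y,\mathbf a)\}.$$

*Then $P(P_1<x)\le2P(P_2\le x)$ for all $x$. If $K_1,K_2$ are convex and $F$ is convex-concave, then also $P(P_1>x)\le 2P(P_2\ge x)$.*

### 3.1. Asymptotic distribution of error rate of NDA

**Theorem 1.** *Let $0\le\gamma<1$. Then NDA satisfies (3) with $V$ equal to*

$$V_N=\frac{R_N}{(1-\gamma)b^2}.$$

*In the balanced case, (3) also holds for $\mathrm{ER}(\hat\alpha,\hat{\boldsymbol\beta})$, with $\chi^2_p$.*

**Proof.** Let $\hat{\mathbf b}=(\hat b_1,\hat{\mathbf b}_Z')'$ be the least squares slope of $\tilde Y$ on $\mathbf x$, and let $\hat\Delta^2=\hat{\boldsymbol\beta}'(\hat{\boldsymbol\mu}_1-\hat{\boldsymbol\mu}_0)$. The Sherman–Morrison formula and the definition of $\hat\alpha$ give

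$$\hat{\boldsymbol\beta}=\Big\{\frac1{\bar y(1-\bar y)}+\hat\Delta^2\Big\}\hat{\mathbf b},\qquad \hat\alpha=\operatorname{logit}\bar y+(\bar y-\tfrac12)\hat\Delta^2-\hat{\boldsymbol\beta}'\bar{\mathbf x}. \tag{4}$$

Condition on all $(X_i,\tilde Y_i)$. Take orthonormal coordinates on the orthogonal complement of the constant vector and $(X_i)_{i\le n}$. In these coordinates $\hat{\mathbf b}_Z=(\mathbf A'\mathbf A)^{-1}\mathbf A'\mathbf e$, where $\mathbf A$ is an $(n-2)\times(p-1)$ standard normal matrix and $\|\mathbf e\|^2/n\to R_N$.

The matrix $\mathbf A(\mathbf A'\mathbf A)^{-1/2}$ is a uniformly distributed orthonormal frame, independent of the Wishart matrix $\mathbf A'\mathbf A$. Hence, with three independent chi-square variables,

$$\|\hat{\mathbf b}_Z\|^2\overset{d}{=}\frac{\|\mathbf e\|^2}{\chi^2_{n-p}}\cdot\frac{\chi^2_{p-1}}{\chi^2_{p-1}+\chi^2_{n-p-1}} .$$

The vectors $\bar{\mathbf Z}$ and $\sum_i(X_i-\bar X)\mathbf Z_i$ are conditionally independent of $\mathbf A$. Therefore $\hat b_1\to b$ and $\hat{\mathbf b}_Z'\bar{\mathbf Z}=O_P(\sqrt p/n)$. It follows that $n\hat\rho^2\simeq V_N\chi^2_{p-1}$.

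In the balanced case, $\operatorname{logit}\bar y=(\bar y-\frac12)/\{\bar y(1-\bar y)\}+O_P(n^{-3/2})$. Thus (4) yields

$$\hat\tau=(\bar y-\tfrac12-b\bar X)/b+o_P(n^{-1/2})+O_P(\sqrt p/n).$$

So $n\hat\tau^2=O_P(1)$. For fixed $p$, it converges to $V_N\chi_1^2$ independently of the variable $\chi^2_{p-1}$ above. Lemma 1 completes the proof. □

### 3.2. Asymptotic distribution of error rate of LR

Let $G$ be standard normal and independent of everything else. With $z_-=\max(-z,0)$, define

$$\gamma^*=\min_{s,t}E\big[\{S(s+tX)+G\}_-^2\big]\in(0,1/2].$$

This is the expression of Candès and Sur [19] for the threshold of existence of the LR estimate, written for the present model. We use, and prove, only existence below it. For $r\ge0$ define

$$M(s,t,r)=\min_{Ee^2\le1}E\,\ell\{S(s+tX)+r(G+\sqrt\gamma\,e)\}, \tag{5}$$

where $e$ ranges over functions of $(X,S,G)$. For $\kappa\ge0$, let $\psi_\kappa(u)\in(0,1)$ be the unique solution of $\psi=\sigma(-u-\kappa\psi)$.

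**Lemma 2.** *Let $0\le\gamma<\gamma^*$.*

*(a) $M$ has a unique minimizer $(s,t,r)$. There is a $\kappa\ge0$ such that, with $\psi=\psi_\kappa$, $U=S(s+tX)+rG$ and $R=E\psi(U)^2$,*

$$E[S\psi(U)]=E[SX\psi(U)]=0,\qquad E[G\psi(U)]=-\sqrt{\gamma R}. \tag{6}$$

*If $\gamma=0$, then $r=\kappa=0$. In the balanced case, $s=0$.*

*(b) If $\gamma>0$, the LR estimate exists with probability tending to one, and $(\hat\alpha,\hat\beta_1,\|\hat{\boldsymbol\beta}_Z\|)\to(s,t,r)$ in probability.*

*(c) If $\gamma=0$, the LR estimate exists with probability tending to one. With $f=\sigma(s+tX)$, $\mathbf u=(1,\mathbf x')'$ and $\mathbf K=E[f(1-f)\mathbf u\mathbf u']$,*

$$\Big\|(\hat\alpha,\hat{\boldsymbol\beta}')'-(s,t,\mathbf 0')'-\mathbf K^{-1}n^{-1}\sum_i(\tilde Y_i-f_i)\mathbf u_i\Big\|=O_P(p/n).$$

**Proof.** See Appendix A. □

From now on $(s,t,r)$ denotes this minimizer. Put

$$W=-E\psi'(U)>0,\qquad D=tW,\qquad u_1=t\Delta/2+s,\qquad u_0=t\Delta/2-s,$$

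$$\bar\psi(u)=E\psi\big(u+\sqrt{t^2+r^2}\,G\big),\qquad g=-\bar\psi'.$$

Given $Y=i$, the conditional mean of $\psi(U)$ is $\bar\psi(u_i)$ if the label is correct, and $\bar\psi(-u_i)$ if it is flipped. Gaussian integration by parts gives $E[SN\psi(U)]=-D$. The first two equations in (6) and the definition of $W$ therefore read

$$\pi_i\{\theta_i\bar\psi(u_i)-\varepsilon_i\bar\psi(-u_i)\}=D/\Delta\quad(i=0,1),\qquad W=\sum_i\pi_i\{\theta_ig(u_i)+\varepsilon_ig(-u_i)\}. \tag{7}$$

It follows that $t>0$. Indeed, if $t\le0$ then some $u_i\le0$, and the corresponding left side in (7) is positive while $D\le0$.

When $\gamma=0$ we have $S\psi(U)=\tilde Y-f$, $R=E(\tilde Y-f)^2$ and $W=E[f(1-f)]$.

**Theorem 2.** *Let $0\le\gamma<\gamma^*$. Then LR satisfies (3) with $V$ equal to*

$$V_L=R/D^2 .$$

*In the balanced case, (3) also holds for $\mathrm{ER}(\hat\alpha,\hat{\boldsymbol\beta})$, with $\chi^2_p$.*

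**Proof.** Let $\gamma>0$. Integration by parts in (6) gives $rW=\sqrt{\gamma R}$. Hence $\hat\rho^2\to r^2/t^2=\gamma V_L$, and $\hat\tau\to0$ in the balanced case.

Let $\gamma=0$. The matrix $\mathbf K$ is block diagonal, and its $\mathbf Z$-block is $W\mathbf I$. Given all $(X_i,\tilde Y_i)$, the $\mathbf Z$-part of the linear term in Lemma 2(c) is centered normal with covariance $(nW)^{-2}\sum_i(\tilde Y_i-f_i)^2\,\mathbf I$. Since $p/n=o(\sqrt{p/n})$, we get $n\hat\rho^2\simeq V_L\chi^2_{p-1}$.

In the balanced case $\mathbf K$ is diagonal, so

$$\hat\tau=(nD)^{-1}\sum_i(\tilde Y_i-f_i)+o_P(\sqrt{p/n}).$$

The leading term is asymptotically normal with variance $V_L/n$, and is a function of the conditioning variables. Lemma 1 now applies in every case. □

**Remark 1.** When $p\to\infty$, the tuned error rate can be attained from noisy data, without knowing the priors or the noise rates. Hold out $m=\lceil n/\sqrt p\rceil$ observations and fit $\hat{\boldsymbol\beta}$ to the rest. A held-out score $T=\hat{\boldsymbol\beta}'\mathbf x/\|\hat{\boldsymbol\beta}\|$ is normal in each class, with means $T_0\pm d$ and variance $a^2$, say. Then

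$$T_0=\frac{\operatorname{Cov}(\tilde Y,T^2)}{2\operatorname{Cov}(\tilde Y,T)},\qquad d^2+3a^2=\frac{\operatorname{Cov}\{\tilde Y,(T-T_0)^3\}}{\operatorname{Cov}(\tilde Y,T)},$$

$$d^2+a^2=E(T-T_0)^2,\qquad (\pi_1-\pi_0)d=ET-T_0.$$

The optimal cut-off $T_0-a^2\lambda/(2d)$ is thus a smooth function of finitely many moments, and $d$ converges to a positive constant. The moment estimate of the cut-off has error $O_P(m^{-1/2})$. Because the cut-off minimizes a smooth function, this adds only $O_P(1/m)=o_P(p/n)$ to $\mathrm{ER}^\circ$.

## 4. Comparison and discussion

Define the relative efficiency of LR to NDA by

$$\mathrm{Eff}=V_N/V_L .$$

For $\gamma=0$ this is the ratio of the means of the limiting regrets in (3). With correct labels it is Efron's efficiency for the angle of the boundary. For $\gamma>0$, the inequality $\mathrm{Eff}<1$ says that NDA has a strictly smaller limiting tuned error rate, and a limiting ROC curve that is strictly higher on $(0,1)$. In the balanced case, $\mathrm{Eff}$ also compares the error rates of the rules as fitted.

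We first reduce the comparison to an inequality for $g$. Let $\bar g_1$ be the average of $g$ over $[-u_0,u_1]$, and $\bar g_0$ its average over $[-u_1,u_0]$. Both intervals have length $t\Delta$. Put

$$\omega_1=\nu\varepsilon_0\theta_1/q,\qquad \omega_0=\nu\theta_0\varepsilon_1/(1-q),$$

so that $\omega_j=P(\tilde Y=j)\operatorname{Var}(Y\mid\tilde Y=j)$.

**Lemma 3.** *If $\omega_0\bar g_0+\omega_1\bar g_1\ge(\omega_0+\omega_1)W$, then $\mathrm{Eff}<1$.*

**Proof.** Let $\xi=S\psi(U)$ and

$$X^\circ=X-E(X\mid\tilde Y)=N+\Delta\{Y-E(Y\mid\tilde Y)\}.$$

Put $h=E(X^\circ)^2=1+\Delta^2(\omega_0+\omega_1)$ and $A=-E[\xi X^\circ]/h$. For $j=0,1$,

$$E(\xi\mid Y=1,\tilde Y=j)-E(\xi\mid Y=0,\tilde Y=j)=-t\Delta\bar g_j.$$

Hence $hA=D+t\Delta^2(\omega_0\bar g_0+\omega_1\bar g_1)$, and the hypothesis says that $A\ge D$.

The variables $X^\circ$, $E(X\mid\tilde Y)-EX$ and $SG$ are orthogonal, with variances $h$, $v-h$ and $1$. By (6), their inner products with $\xi$ are $-hA$, $hA$ and $-\sqrt{\gamma R}$. Bessel's inequality gives

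$$R>hA^2+\frac{h^2A^2}{v-h}+\gamma R=\frac{hv}{v-h}A^2+\gamma R .$$

The inequality is strict because $\xi$ is bounded and its projection is not. The squared correlation of $X$ and $\tilde Y$ is $(v-h)/v$, so $hv/(v-h)=R_N/b^2$. Thus $(1-\gamma)R>D^2R_N/b^2$. □

With correct labels, $\omega_0=\omega_1=0$, and Lemma 3 is a form of the Cauchy–Schwarz argument behind the optimality of least squares [8,9]. With noisy labels its hypothesis is a real restriction. The next lemma verifies it for homogeneous noise.

**Lemma 4.** *Let $\theta_0=\theta_1=\theta=1-\varepsilon<1$ and $\pi_1\ge\pi_0$. Then*

$$W\le q\bar g_0+(1-q)\bar g_1 .$$

**Proof.** *Step 1: the shape of $g$.* Parametrize $u=z-\kappa\sigma(-z)$, which is increasing in $z$. Then $\psi(u)=\sigma(-z)$ and

$$-\psi'(u)=\frac{\sigma'(z)}{1+\kappa\sigma'(z)},\qquad \frac{d}{du}\log\{-\psi'(u)\}=-\frac{\tanh(z/2)}{\{1+\kappa\sigma'(z)\}^2}.$$

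The last expression is odd in $z$ and decreasing for $z>0$. Also, replacing $z$ by $-z$ replaces $u$ by $-\kappa-u$. So $-\psi'$ is a positive log-concave density, symmetric about $-\kappa/2$.

Convolution preserves log-concavity, and a log-concave density has a nondecreasing hazard rate (see [20]). Hence $g$ is log-concave and symmetric about $-\kappa/2$, and $g/\bar\psi$ is nondecreasing. Write

$$g(\pm u)=\Gamma(u)e^{\mp l(u)},\qquad \Gamma(u)=\sqrt{g(u)g(-u)},\qquad l(u)=\tfrac12\log\frac{g(-u)}{g(u)} .$$

The function $\Gamma$ is even and log-concave, so it is nonincreasing in $|u|$. The function $l$ is odd. It is nondecreasing because $g(-u)=g(u-\kappa)$ and $\log g$ is concave.

*Step 2: consequences of the estimating equations.* Let $J(u)=\theta\bar\psi(u)-\varepsilon\bar\psi(-u)$ and $L=\log(\theta/\varepsilon)$. Then

$$j(u):=-J'(u)=\theta g(u)+\varepsilon g(-u)=\Gamma(u)\frac{\cosh\{L/2-l(u)\}}{\cosh(L/2)}. \tag{8}$$

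Let a subscript $i$ on $J,j,\Gamma,l$ denote evaluation at $u_i$. By (7),

$$\pi_0J_0=\pi_1J_1>0,\qquad W=\pi_0j_0+\pi_1j_1.$$

Since $J$ is strictly decreasing, $u_1\ge u_0$. Since also $u_0+u_1>0$, we have $u_1\ge|u_0|$. The monotone hazard rate and $J_1>0$ give

$$e^{2l_1}\le\bar\psi(-u_1)/\bar\psi(u_1)<\theta/\varepsilon .$$

Therefore

$$|l_0|\le l_1<L/2,\qquad \Gamma_1\le\Gamma_0, \tag{9}$$

and (8) shows that $j_1\le j_0$. Next, on the set where $J>0$,

$$\frac{j(u)}{J(u)}=\frac{g(u)}{\bar\psi(u)}\cdot\frac{\theta+\varepsilon e^{2l(u)}}{\theta-\varepsilon\bar\psi(-u)/\bar\psi(u)}$$

is a product of positive nondecreasing functions. Hence $\pi_1j_1\ge\pi_0j_0$. These two inequalities give

$$W(j_0+j_1)-2j_0j_1=(j_0-j_1)(\pi_0j_0-\pi_1j_1)\le0 .$$

So $W$ is at most the harmonic mean of $j_0$ and $j_1$, and in particular

$$W\le\sqrt{j_0j_1}. \tag{10}$$

*Step 3: comparison with the averages.* Put $x=L/2-(l_0+l_1)/2$ and $y=(l_1-l_0)/2$. By (9), $0<x\le L/2$ and $y\ge0$. We have

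$$\cosh(x+y)\cosh(x-y)=\cosh^2x+\sinh^2y\le\cosh^2x\cosh^2y.$$

Thus (8) and (10) give $W\le\sqrt{\Gamma_0\Gamma_1}\cosh y$.

By Jensen's inequality, the average of a log-concave function over an interval is at least the geometric mean of its values at the endpoints. Hence

$$\bar g_0\ge\sqrt{\Gamma_0\Gamma_1}\,e^{y},\qquad \bar g_1\ge\sqrt{\Gamma_0\Gamma_1}\,e^{-y}.$$

Finally $q=\pi_1\theta+\pi_0\varepsilon\ge1/2$, so $qe^y+(1-q)e^{-y}\ge\cosh y$. □

We also need the behavior of the efficiency at extreme separations. Write $L_i=\log(\theta_i/\varepsilon_i)$.

**Lemma 5.** *Let $\gamma=0$, and fix the priors and the noise rates. As $\Delta\to0$,*

$$\frac1{\mathrm{Eff}}=1+\frac{\delta\nu^2}{k^2}(1-2q)\Big\{(\pi_0-\pi_1)w+(1-2q)\frac{\delta^3\nu^2}{2k}\Big\}\Delta^4+o(\Delta^4). \tag{11}$$

*If $\varepsilon_0,\varepsilon_1>0$, then*

$$\lim_{\Delta\to\infty}\mathrm{Eff}=\{w(L_0+L_1)/\delta\}^2 . \tag{12}$$

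**Proof.** See Appendix B. □

**Theorem 3.** *Fix $\theta_0,\theta_1\in(1/2,1]$.*

*(a) If $\theta_0=\theta_1$, then $\mathrm{Eff}<1$ for all priors, all $\Delta>0$ and all $\gamma\in[0,\gamma^*)$.*

*(b) If $\theta_0\ne\theta_1$, there are priors and a separation for which $\mathrm{Eff}>1$ at $\gamma=0$.*

**Proof.** (a) If $\theta_0=\theta_1=1$, the hypothesis of Lemma 3 is trivial. Otherwise, interchange the classes if necessary so that $\pi_1\ge\pi_0$. Homogeneity gives $\omega_0/(\omega_0+\omega_1)=q$, so Lemma 4 supplies the hypothesis of Lemma 3.

(b) The quantity $1-2q=1-2\varepsilon_0-2\delta\pi_1$ changes sign at $\pi_1=(\theta_0-\frac12)/\delta$. This point lies in $(0,1)$ and differs from $1/2$. There the expression in braces in (11) equals $(\pi_0-\pi_1)w\ne0$. So the coefficient of $\Delta^4$ is negative for nearby priors on one side, and for those priors $\mathrm{Eff}>1$ when $\Delta$ is small. □

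The advantage of LR under unequal rates can be large. Take equal priors and any fixed $\theta_1<1$. The limit (12) then tends to infinity as $\theta_0\to1$.

The next theorem shows that the disadvantage of LR is always bounded once both classes are noisy.

**Theorem 4.** *Let $\gamma=0$ and $\varepsilon_0,\varepsilon_1>0$. Then*

$$\inf_{\pi_1,\Delta}\mathrm{Eff}=\Big\{\frac{\min(\theta_0\varepsilon_0,\theta_1\varepsilon_1)}{\theta_0+\theta_1-1}\,\log\frac{\theta_0\theta_1}{\varepsilon_0\varepsilon_1}\Big\}^2,$$

*and the infimum is not attained. For homogeneous noise with $L=\log(\theta/\varepsilon)$,*

$$\Big(\frac{L}{\sinh L}\Big)^2<\mathrm{Eff}<1 .$$

*For every prior, these two bounds are approached as $\Delta\to\infty$ and as $\Delta\to0$ respectively.*

**Proof.** Put $w_*=\min_i\theta_i\varepsilon_i$ and $c=w_*(L_0+L_1)/\delta$. We show that $\mathrm{Eff}>c^2$.

*Step 1: $W\ge w_*$.* Let $H$ be the binary entropy function. By (6), $E[(\tilde Y-f)\operatorname{logit}f]=0$. Hence

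$$EH(f)=-E[\tilde Y\log f+(1-\tilde Y)\log(1-f)].$$

Given $Y$, the label $\tilde Y$ is independent of $f$. By Gibbs' inequality, the right side is therefore at least $\sum_i\pi_iH(\varepsilon_i)\ge H(\min_i\varepsilon_i)$.

Now $x(1-x)$ is an increasing convex function of $H(x)$. Indeed, its derivative with respect to $H$ is $\tanh(y/2)/y$ with $y=|\operatorname{logit}x|$, and both this derivative and $H$ decrease in $y$. Jensen's inequality gives $W=E[f(1-f)]\ge w_*$.

*Step 2: $D\ge cb$.* Let $F(u)=1-\bar\psi(u)=E\sigma(u+tN)$ and $T=u_0+u_1=t\Delta$. Since $F(-u)=1-F(u)$, (7) becomes

$$\theta_i-F(u_i)=D/(\pi_i\Delta)>0 . \tag{13}$$

By (1), (13) and Step 1,

$$\frac{\delta D}{b}=\frac{D}{\nu\Delta}+\Delta D\ge\sum_i\{\theta_i-F(u_i)\}+w_*T .$$

It therefore suffices to prove that

$$\sum_i\{\theta_i-F(u_i)\}\ge w_*(L_0+L_1-T). \tag{14}$$

By (13) we may assume $T<L_0+L_1$.

On $[0,\infty)$ the function $F$ is concave. It also satisfies $F\le\sigma$ there, because $\sigma(u+y)+\sigma(u-y)\le2\sigma(u)$ for $u\ge0$. So for $0\le u\le L_i$,

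$$\theta_i-F(u)\ge\sigma(L_i)-\sigma(u)\ge w_*(L_i-u). \tag{15}$$

By (13), the inequality between the outer terms of (15) also holds at $u=u_i$ when $u_i>L_i$. This proves (14) if both $u_i$ are nonnegative.

If one $u_i$ is negative, choose $u_i'\in[0,L_i]$ with $u_0'+u_1'=T$. Symmetry and concavity give

$$F(u_0)+F(u_1)\le F(0)+F(T)\le F(u_0')+F(u_1').$$

Applying (15) to the $u_i'$ proves (14) in this case too.

*Step 3: comparison of the variances.* Conditioning on $Y$ and using (13),

$$R=w+\frac{D^2}{\nu\Delta^2}+E\operatorname{Var}(f\mid Y).$$

Given $Y$, both $f$ and $tN/4-f$ increase with $N$, so their covariance is nonnegative. Hence

$$E\operatorname{Var}(f\mid Y)\le \frac t4E\operatorname{Cov}(f,N\mid Y)=\frac{t^2W}4=\frac{D^2}{4W}.$$

By Steps 1 and 2, and by (1),

$$V_L\le\frac{w}{c^2b^2}+\frac1{\nu\Delta^2}+\frac1{4w_*},\qquad V_N=\frac w{b^2}+\frac1{\nu\Delta^2}+1 .$$

We have $\theta_i-\frac12=\sqrt{\theta_i\varepsilon_i}\sinh(L_i/2)\ge\sqrt{w_*}\,L_i/2$. Summing over $i$ gives $c^2\le4w_*<1$. A termwise comparison now shows that $c^2V_L<V_N$.

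*Step 4: sharpness.* In (12), $w$ approaches $w_*$ as the prior concentrates on the class with the smaller noise rate. For homogeneous noise, $w=w_*$ for every prior and $c=L/\sinh L$. The upper bound and its sharpness follow from Theorem 3(a) and (11). □

For common noise rates $0.1$, $0.2$ and $0.3$, the worst-case efficiency is about $0.24$, $0.55$ and $0.79$. With correct labels it is $0$. This gives an exact worst-case form of the finding in [3,13] that noise harms LR less than NDA.

We turn to the fitted cut-offs. In the plots of [13], drawn for equal priors and $\Delta=1,2,3$, the limiting error rate of LR is reported to be the larger one whenever the two visibly differ. In the balanced case, Theorems 1–3 show that the fitted NDA rule is better at every separation. For unequal noise rates this is never so.

**Theorem 5.** *Let $p$ be fixed, $\pi_0=\pi_1$ and $\theta_0\ne\theta_1$. For all sufficiently small $\Delta$, the limit of $\mathrm{ER}(\hat\alpha,\hat{\boldsymbol\beta})$ is strictly smaller for LR than for NDA. If $\varepsilon_0,\varepsilon_1>0$, it is strictly larger for LR for all sufficiently large $\Delta$.*

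**Proof.** See Appendix C. □

**Remark 2.** Theorem 3(a) does not come from an optimality property of least squares. Let $p$ be fixed, let $w>0$, and let $a+bX$ be the regression line of $\tilde Y$ on $X$. Since $X$ is not normal, there is a smooth $\varphi$ with bounded derivatives such that $E\varphi(X)=E[X\varphi(X)]=0$ and $E\varphi'(X)=b$.

For small $\eta>0$, the link $F_\eta(y)=y+\eta\varphi\{(y-a)/b\}$ is increasing. So $\{\tilde Y-F_\eta(\alpha+\boldsymbol\beta'\mathbf x)\}\mathbf u$ is the estimating function of a convex loss. The sandwich formula and identity (B.1) below give

$$V/V_N=1-2w\eta/R_N+O(\eta^2).$$

Thus under any nonzero CCC-Noise some convex loss is more efficient than NDA.

## 5. Summary

We have derived limit laws for the tuned error rates of NDA and LR under CCC-Noise for every dimension ratio below $\gamma^*$. In the balanced case, where the earlier normal limits are degenerate, these laws also describe the rules as fitted.

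NDA has the more efficient direction in all these settings precisely when the noise is homogeneous. When $p/n\to0$ and both classes are noisy, the efficiency of LR has an explicit positive infimum. It has no upper bound that is uniform in the noise rates. For equal priors and unequal positive rates, neither fitted rule has the smaller limiting error at all separations.

We have not determined the worst-case efficiency for $\gamma>0$, nor the full set of priors and separations at which LR is preferable for given unequal rates.

## Appendix A. Proof of Lemma 2

For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

**Part (a).** Unless $s=t=0$, the variable $S(s+tX)$ is negative with positive probability. This shows that the minimum defining $\gamma^*$ is attained and positive. The minimum in (5) is attained by convexity and weak compactness, and $M$ is Lipschitz.

Define $M_\infty$ as in (5), with $z_-$ in place of $\ell(z)$. Then $M\ge M_\infty$, and $M_\infty$ is continuous and positively homogeneous. If $M_\infty(s,t,r)=0$, then

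$$E[\{S(s+tX)+rG\}_-^2]\le\gamma r^2.$$

Since $\gamma<\gamma^*$, this forces $r=0$, and then $s=t=0$. So $M$ is coercive and has a minimizer.

If $\gamma=0$, Jensen's inequality gives $r=0$. Strict convexity gives uniqueness, and (6) is the stationarity condition with $\kappa=0$.

Let $\gamma>0$. A point with $r=0$ is not optimal. Indeed, for $e$ a positive multiple of $\sigma\{-S(s+tX)\}$, the expectation in (5) has a negative derivative in $r$ at $0$.

At any point with $r>0$, put $U=S(s+tX)+rG$. The first-order condition for the optimal $e$ in (5) is

$$e=\sigma(-z)/\|\sigma(-z)\|,\qquad z=U+r\sqrt\gamma\,e. \tag{A.1}$$

Hence $\sigma(-z)=\psi_\kappa(U)$ with $\kappa=r\sqrt\gamma/\|\sigma(-z)\|$. At a minimizer of $M$, differentiating in $(s,t,r)$ with $e$ held fixed gives (6).

The problem is jointly convex in $(s,t,r,re)$, and the objective is strictly convex in $z$. So two minimizers have the same $z$, and by (A.1) the same $e$. Their difference $(s',t',r')$ satisfies

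$$S(s'+t'X)+r'(G+\sqrt\gamma\,e)=0.$$

Multiplying by $G$ and taking expectations gives $r'(1+\sqrt\gamma\,E[Ge])=0$. As $\gamma<1$, we get $r'=0$, and then $s'=t'=0$.

In the balanced case $(X,S)$ and $(-X,-S)$ have the same law. Then $M$ is even in $s$, and uniqueness gives $s=0$.

**Part (b).** In this part $\chi=(s,t,r)$ is a generic point, $\chi^*=(s^*,t^*,r^*)$ is the minimizer of $M$, and $M^*=M(\chi^*)$. Write

$$\ell(z)=\max_{a\in[-1,0]}\{az-\ell^*(a)\},$$

where the conjugate $\ell^*$ is continuous on $[-1,0]$. Given all $(X_i,S_i)$, the vectors $S_i\mathbf Z_i$ are independent and standard normal.

Fix $\chi$, and apply the min-max theorem conditionally to the minimum of $\mathcal L_n(s,t,\boldsymbol\beta_Z)$ over $\boldsymbol\beta_Z$. On the sphere $\|\boldsymbol\beta_Z\|=r$, the auxiliary value is

$$M_n=\max_{\mathbf a\in[-1,0]^n}\frac1n\Big[\sum_i\{a_iU_i-\ell^*(a_i)\}-r\|\mathbf H\|\|\mathbf a\|\Big],\qquad U_i=S_i(s+tX_i)+rG_i.$$

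On the ball $\|\boldsymbol\beta_Z\|\le r$, it is at most $M_n$.

We claim that $M_n\to M(\chi)$ in probability. For $r=0$ this is the law of large numbers. For $r>0$, let $z_i,e_i$ be the variables in (A.1) evaluated at $(X_i,S_i,G_i)$, and note that $\|\mathbf H\|^2/n\to\gamma$. The choice $a_i=\ell'(z_i)$ gives

$$M_n\ge E[\ell'(z)z-\ell^*\{\ell'(z)\}]-o_P(1)=M(\chi)-o_P(1).$$

Conversely, $a_iU_i-\ell^*(a_i)\le\ell(z_i)-r\sqrt\gamma\,a_ie_i$ and $\|\mathbf a\|\le\sqrt n$. So

$$M_n\le\frac1n\sum_i\ell(z_i)+\frac r{\sqrt n}\Big|\Big(\gamma\sum_ie_i^2\Big)^{1/2}-\|\mathbf H\|\Big|=M(\chi)+o_P(1).$$

The min-max theorem now gives

$$\min_{\|\boldsymbol\beta_Z\|=r}\mathcal L_n\ge M(\chi)-o_P(1),\qquad \min_{\|\boldsymbol\beta_Z\|\le r}\mathcal L_n\le M(\chi)+o_P(1). \tag{A.2}$$

The function $\mathcal L_n$ is Lipschitz with constant $\|n^{-1}\sum_i\mathbf u_i\mathbf u_i'\|^{1/2}=O_P(1)$. A finite net therefore makes the first bound in (A.2) uniform on compact sets of $\chi$.

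For a coefficient vector $\vartheta=(\alpha,\boldsymbol\beta')'$, let $d(\vartheta)$ be the distance from $(\alpha,\beta_1,\|\boldsymbol\beta_Z\|)$ to $\chi^*$. Fix $\eta>0$. By uniqueness and (A.2), there is a $c_0>0$ such that, with probability tending to one:

- $\mathcal L_n(\vartheta)\ge M^*+2c_0$ whenever $\eta\le d(\vartheta)\le r^*+\eta$;
- $\mathcal L_n(\vartheta^\circ)\le M^*+c_0$ for some $\vartheta^\circ$ with $d(\vartheta^\circ)\le r^*$.

Then $d(\vartheta^\circ)<\eta$. If $d(\vartheta)\ge\eta$, the segment from $\vartheta^\circ$ to $\vartheta$ contains a point with $d=\eta$. Convexity gives $\mathcal L_n(\vartheta)\ge M^*+2c_0$. So the minimum of $\mathcal L_n$ is attained, and only at points with $d<\eta$.

**Part (c).** We use two standard facts [21]. First, for i.i.d. vectors in $\mathbb R^{p+1}$ with bounded sub-Gaussian norm and $p\le n$, the sample second-moment matrix is within $O_P(\sqrt{p/n})$ of its mean in operator norm. Second, empirical probabilities are uniformly within $O_P(\sqrt{p/n})$ of their means over a class of VC dimension $O(p)$.

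Let $\vartheta^*=(s,t,\mathbf 0')'$ and $\mathbf d=-\mathbf K^{-1}\nabla\mathcal L_n(\vartheta^*)$, the linear term in the statement. The norm of $\mathbf K^{-1}$ is bounded in $p$. Since $\mathbf d$ is an average of centered independent vectors, $E\|\mathbf d\|^4=O(p^2/n^2)$. Separating the $i$th summand of $\mathbf d$ from the others, which are independent of $\mathbf u_i$, gives

$$E(\mathbf u_i'\mathbf d)^4=O(p^2/n^2+p^4/n^4)=O(p^2/n^2).$$

As $|\sigma''|\le1$, Taylor's formula and the Cauchy–Schwarz inequality give

$$\|\nabla\mathcal L_n(\vartheta^*+\mathbf d)\|\le\|\nabla^2\mathcal L_n(\vartheta^*)-\mathbf K\|\,\|\mathbf d\|+\Big\|\frac1n\sum_i\mathbf u_i\mathbf u_i'\Big\|^{1/2}\Big\{\frac1n\sum_i(\mathbf u_i'\mathbf d)^4\Big\}^{1/2}=O_P(p/n).$$

By the Paley–Zygmund and Chebyshev inequalities, there are $c_1,c_2>0$, not depending on $p$, such that

$$P(|\mathbf u'\mathbf a|\ge c_1,\ |\mathbf u'\vartheta|\le c_2)\ge2c_1$$

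whenever $\|\mathbf a\|=1$ and $\|\vartheta-\vartheta^*\|\le1$. These events form a class of VC dimension $O(p)$. So, with probability tending to one, all their empirical frequencies exceed $c_1$.

On that event, $\nabla^2\mathcal L_n\succeq c_1^3\sigma'(c_2)\mathbf I$ throughout the unit ball about $\vartheta^*$. Since $\|\mathbf d\|=o_P(1)$, the convex function $\mathcal L_n$ has its minimizer within $O_P(p/n)$ of $\vartheta^*+\mathbf d$. □

## Appendix B. Proof of Lemma 5

By (6), $f$ and $\tilde Y$ have the same regression line on $X$. Let $f^\perp(X)$ be the residual of $f$ from this line. Its derivative has mean $D-b$. From $Ef^\perp=E[Xf^\perp]=0$ and integration by parts, $\Delta E[Yf^\perp]=b-D$. Hence $E[\tilde Yf^\perp]=\delta(b-D)/\Delta$. With $\zeta=1-D/b$, and using (1),

$$\frac{V_L}{V_N}=\frac{R_N-2\zeta(R_N-w)+E(f^\perp)^2}{(1-\zeta)^2R_N}. \tag{B.1}$$

This identity uses only the estimating equations, not the form of the link.

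**Small $\Delta$.** The population logistic loss converges pointwise to a strictly convex function with minimizer $(\operatorname{logit}q,0)$. By convexity, $(s,t)$ converges to this point. Since $bv=\operatorname{Cov}(X,f)=t\{k+o(1)\}$, we have

$$t\sim b/k\sim\delta\nu\Delta/k,\qquad R_N\to k,\qquad \sigma''(s)\to k(1-2q).$$

Let $X_c=X-EX$ and

$$\Lambda(\varphi)=E[X_c\varphi(X_c)]/v-E\varphi'(X_c).$$

Then $b-D=\Lambda(f)$, with $f$ regarded as a function of $X_c$. The functional $\Lambda$ vanishes on affine functions, and $\Lambda(x^2)=\nu(\pi_0-\pi_1)\Delta^3/v$. For each $j\ge3$ we have $\Lambda(x^j)=O(\Delta^3)$, because every cumulant of $X$ of order at least three is $O(\Delta^3)$.

Expand $f$ in powers of $tX_c$ to degree five. The remainder contributes $O(t^6)$ to $\Lambda(f)$, so

$$\zeta=\tfrac12(1-2q)\,t\,\nu(\pi_0-\pi_1)\Delta^3+o(\Delta^4).$$

The residual of $X_c^2$ from its regression on $X$ has variance tending to $2$. Hence

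$$E(f^\perp)^2=\tfrac12k^2(1-2q)^2t^4+o(\Delta^4).$$

By (B.1), $1/\mathrm{Eff}=1+\{2w\zeta+E(f^\perp)^2\}/k+o(\Delta^4)$, which is (11).

**Large $\Delta$.** Now $X/\Delta\to Y-1/2$ in $L^2$. As a function of $(s,t\Delta)$, the population loss converges to that of the saturated logistic model for $\tilde Y$ given $Y$. By convexity,

$$u_i\to L_i,\qquad t\Delta\to L_0+L_1. \tag{B.2}$$

So $f\to E(\tilde Y\mid Y)$ in probability, and $W$, $R$ and $R_N$ all tend to $w$. Moreover $\Delta D\to w(L_0+L_1)$ and $\Delta b\to\delta$. This proves (12). □

## Appendix C. Proof of Theorem 5

Let $m_j=E(X\mid\tilde Y=j)$ and $h=E\operatorname{Var}(X\mid\tilde Y)$. For both procedures $\hat\rho\to0$. For LR, $\hat\tau\to\tau_L=s/t$. For NDA, $\hat\tau\to\tau_N=\alpha^*/\beta^*$, where

$$\beta^*=(m_1-m_0)/h,\qquad \alpha^*=\operatorname{logit}q-\beta^*(m_0+m_1)/2 .$$

For equal priors and $\rho=0$, the error rate (2) is strictly increasing in $|\tau|$. We therefore compare $|\tau_L|$ with $|\tau_N|$. Assume without loss of generality that $a=\theta_1-\theta_0=2q-1$ is positive.

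**Small $\Delta$.** Here $\beta^*\sim\delta\nu\Delta/k$ and $\alpha^*\to\operatorname{logit}q\ne0$. Let $E^*$ denote expectation under the law in which $P(\tilde Y=1)=q$ and $X$ given $\tilde Y=j$ is normal with mean $m_j$ and variance $h$. Under this law the logistic model is correct, with $f^*=\sigma(\alpha^*+\beta^*X)$.

The means of $\tilde Y$, $X\tilde Y$, $X$ and $X^2$ are the same under $E$ and $E^*$. So the true LR score at $(\alpha^*,\beta^*)$ is

$$E[(\tilde Y-f^*)(1,X)]=(E^*-E)[f^*(1,X)].$$

We have $EX=EX^3=0$ and $E^*X^3=k(1-2q)(h\beta^*)^3$. Each higher moment of $X$ differs between the two laws by $O(\Delta^3)$. Expanding $f^*$ to degree five shows that the score equals

$$\big(O(\Delta^6),\ \tfrac12k^2a^2\beta^{*5}\{1+o(1)\}\big).$$

Both $(s,t)$ and $(\alpha^*,\beta^*)$ tend to $(\operatorname{logit}q,0)$. Hence the Hessian of the population loss tends to $k\mathbf I$ uniformly on the segment joining them. It follows that

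$$s-\alpha^*=o(\Delta^5),\qquad t-\beta^*\sim\tfrac12ka^2\beta^{*5}.$$

Thus $\tau_L/\tau_N=1-\frac12ka^2\beta^{*4}\{1+o(1)\}$, which lies in $(0,1)$ for small $\Delta$.

**Large $\Delta$.** We have $0<a<\delta$, $L_1=2\operatorname{artanh}(\delta+a)$ and $L_0=2\operatorname{artanh}(\delta-a)$. Since $\operatorname{artanh}(x)/x$ increases on $(0,1)$, we get $L_1/L_0>(\delta+a)/(\delta-a)$. By (B.2),

$$\frac{2\tau_L}{\Delta}\to\frac{L_1-L_0}{L_1+L_0}>\frac a\delta .$$

For NDA, put $y=\delta^2/(1-a^2)$, which lies in $(0,1)$ because $\delta+a<1$. Then

$$\frac{2m_1}\Delta\to\frac\delta{1+a},\qquad \frac{2m_0}\Delta\to-\frac\delta{1-a},\qquad \frac{4h}{\Delta^2}\to1-y.$$

Substitution gives

$$\frac{2\tau_N}{\Delta}\to\frac a\delta\Big\{(1-y)\frac{(1-a^2)\operatorname{artanh}a}{a}+y\Big\}.$$

Since $0<(1-a^2)\operatorname{artanh}a<a$, this limit lies in $(0,a/\delta)$. So $0<\tau_N<\tau_L$ for large $\Delta$. □

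## References

[1] P.A. Lachenbruch, Discriminant analysis when the initial samples are misclassified, Technometrics 8 (1966) 657–662.

[2] G.J. McLachlan, Asymptotic results for discriminant analysis when the initial samples are misclassified, Technometrics 14 (1972) 415–422.

[3] J.E. Michalek, R.C. Tripathi, The effect of errors in diagnosis and measurement on the estimation of the probability of an event, Journal of the American Statistical Association 75 (1980) 713–721.

[4] T.I. Cannings, Y. Fan, R.J. Samworth, Classification with imperfect training labels, Biometrika 107 (2020) 311–330.

[5] H. Song, R. Dai, G. Raskutti, R.F. Barber, Convex and non-convex approaches for statistical inference with class-conditional noisy labels, arXiv:1910.02348.

[6] B. Efron, The efficiency of logistic regression compared to normal discriminant analysis, Journal of the American Statistical Association 70 (1975) 892–898.

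[7] Y. Lee, R. Wang, Does modeling lead to more accurate classification? A study of relative efficiency in linear classification, Journal of Multivariate Analysis 133 (2015) 232–250.

[8] X. Mai, Z. Liao, High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss, arXiv:1905.13742.

[9] H. Taheri, R. Pedarsani, C. Thrampoulidis, Optimality of least-squares for classification in Gaussian-mixture models, in: IEEE International Symposium on Information Theory, 2020.

[10] X. Mai, Z. Liao, The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures, arXiv:2410.05609.

[11] D. Akhtiamov, R. Ghane, B. Hassibi, Regularized linear regression for binary classification, arXiv:2311.02270.

[12] A. El Firdoussi, M.E.A. Seddik, High-dimensional learning with noisy labels, in: Proceedings of AISTATS, PMLR 300, 2026, pp. 1243–1251.

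[13] Y. Bi, D.R. Jeske, The efficiency of logistic regression compared to normal discriminant analysis under class-conditional classification noise, Journal of Multivariate Analysis 101 (2010) 1622–1637.

[14] P. Sur, E.J. Candès, A modern maximum-likelihood theory for high-dimensional logistic regression, Proceedings of the National Academy of Sciences 116 (2019) 14516–14525.

[15] B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, L. Zdeborová, Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions, arXiv:2106.03791.

[16] A. Montanari, F. Ruan, Y. Sohn, J. Yan, The generalization error of max-margin linear classifiers: high-dimensional asymptotics in the overparametrized regime, arXiv:1911.01544.

[17] T. Koriyama, P.C. Bellec, Phase transitions for the existence of unregularized M-estimators in single index models, in: Proceedings of ICML, PMLR 267, 2025.

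[18] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, in: Proceedings of COLT, PMLR 40, 2015, pp. 1683–1709.

[19] E.J. Candès, P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, Annals of Statistics 48 (2020) 27–42.

[20] A. Saumard, J.A. Wellner, Log-concavity and strong log-concavity: a review, Statistics Surveys 8 (2014) 45–114.

[21] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
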